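# Searching for Arms: A Short Proof of the Index Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discounted bandit problem of Fershtman and Pavan (2019), a decision maker can pull an existing arm or search for new ones. This paper gives a short, self-contained proof that the index policy is optimal. The value function is first bounded above by an expected maximum of independent random variables. The same bound, applied to the successors of a highest-index arm, then yields the reverse inequality. State spaces are general and rewards may be unbounded. The assumptions are that payoffs are well defined with a finite supremum, and that the index policy satisfies the usual transversality condition. That condition is also necessary, and it holds automatically when mean rewards are bounded above.

## 1. Introduction

**Motivation.** A decision maker (DM) who experiments often also decides when to look for more alternatives. Fershtman and Pavan (2019), henceforth FP, model this as a bandit problem in which costly search brings a random set of arms. Their main theorem assigns an index to each arm and to search, and states that choosing the highest index is optimal.

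Their proof has three parts: a recursive characterization of the search index, a pathwise computation of the index policy's payoff, and an integral identity for the loss from a one-period deviation.

**This paper.** I replace these parts with two inequalities and a contraction. The proof never follows the index policy through time to compute its payoff, never rearranges a policy, and does not need the supremum defining an index to be attained. FP's payoff formula and recursive characterization become corollaries (Appendix A).

One hypothesis needs care. FP pass from the dynamic programming equation to optimality by assuming that the discounted tail of each policy's payoff vanishes. Read policy by policy, this is not enough when rewards are unbounded: Appendix B gives a counterexample. Theorem 1 uses a transversality condition that is necessary as well as sufficient. It therefore covers every instance with well-defined payoffs in which FP's conclusion is true.

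**Difficulties.** With a fixed set of arms, Whittle (1980) builds a candidate value function $W$ from one-arm problems and checks the dynamic programming equation. The check works because pulling an arm leaves one arm in its place. A search leaves several. The check then seems to require that $W$ equal the true value $V$ on those successors, which is the theorem itself. Since search can continue forever, there is no last generation from which to start an induction.

The way out is that only $V\le W$ is needed for the successors, and this half has a direct proof that makes no use of indexes.

**Literature.** The index originates with Gittins and Jones (1974). FP's model is a branching bandit, and index theorems for such problems go back to Whittle (1981), Varaiya, Walrand and Buyukkoc (1985), and Weiss (1988).

- The shortest earlier argument I know is that of Tsitsiklis (1994), who indicates its extension to branching. It is an induction on a finite number of states. It does not apply here, where search states are histories and there may be no state with a largest index.
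- The closest work is Keller and Oldale (2003), who adapt Whittle's retirement method to trees. In that setting the formula $V=W$ is theirs; see its restatement in Choo et al. (2025).
- Zhang (2026) gives a proof in the style of Weber (1992) for undiscounted search on a known tree, defining indexes backward from the terminal nodes.
- The working-paper version of FP (Fershtman and Pavan, 2023) also proves optimality through the recursive characterization.

Several ingredients below are borrowed. The retirement option and the function $W$ are due to Whittle (1980). Expected-maximum representations appear in Kleinberg, Waggoner and Weyl (2016) and Choi, Dai and Kim (2018), and Scully and Terenin (2025) use one in a dynamic programming proof for a fixed set of arms. Lemma 1 is the Whittle-integral bound for superprocesses (Brown and Smith, 2013), reproved here.

The step I have not found elsewhere is to apply that bound to an arm's own successors and close the argument by contraction (Lemmas 2 and 3).

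**Plan.** Section 2 describes the model, Section 3 states the theorem, and Section 4 proves it. Section 5 concludes.

## 2. Model

**Environment.** Time is discrete and the discount factor is $\delta\in(0,1)$. Search is treated as an arm, and each arm is identified with its current state $\omega$, a point of a measurable space.

In each period the DM uses one arm. Using $\omega$ yields a net reward with finite mean $r(\omega)$ and replaces $\omega$ with a finite random collection $C_\omega$ of *successors*. Given the history, the joint law of the reward and $C_\omega$ depends only on $\omega$, and does so measurably. The other arms do not change.

**Physical arms.** A physical arm $\omega^P=(\xi,\theta)$ has a single successor, its updated state. The outside option is a physical arm with a constant reward, normalized to zero.

**Search technology.** The search state $\omega^S$ records the costs and outcomes of past searches. The reward from search is minus its cost. Its successors are the updated search state and the arms just found. Because types and search histories are part of the arms' states, this description includes the correlation that FP allow. No moment condition is imposed on the number of arms found.

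**States and policies.** A *state* $S$ is a finite multiset of arms that includes search and the outside option. A *collection* is any part of a state. Union is written $+$, so using $\omega$ turns $S$ into $S-\omega+C_\omega$.

Policies may depend on the whole history. With $r_t$ the period-$t$ net reward, the payoff of a policy $\chi$ is
$$
(1-\delta)\,\mathbb E^\chi\sum_{t\ge0}\delta^t r_t .
$$
Its supremum over policies, starting from $S$, is $V(S)$.

**Assumption A (well-defined payoffs).** From every state and under every policy, each $r_t$ is integrable and the payoff is the finite limit of the finite-horizon payoffs. Moreover, $V(S)<\infty$.

The first sentence says that each policy's tail vanishes, as FP assume. If the second failed at some state, no policy would be optimal there.

## 3. Optimal Policy

**Indexes.** The index of an arm is
$$
G(\omega)=\sup_{\pi,\ \tau\ge1}\ \frac{\mathbb E\sum_{s<\tau}\delta^s r_s}{\mathbb E\sum_{s<\tau}\delta^s}, \tag{1}
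$$
where the rule $\pi$ starts with $\omega$ and then chooses among its descendants, and $\tau$ is a stopping time. For a physical arm, $\pi$ has no choices to make and (1) is the Gittins index. For search, (1) is FP's search index. The outside option has index zero.

**Definition.** An *index policy* uses, in every period, an available arm with the highest index. Ties may be broken in any way; FP break them in favor of search.

**Theorem 1.** *Under Assumption A, an index policy $\chi$ is optimal from $S_0$ if and only if*
$$
\lim_{t\to\infty}\delta^t\,\mathbb E^\chi V(S_t)=0. \tag{T}
$$
*In particular, every index policy is optimal if mean rewards are bounded above.*

Appendix B shows that (T) also holds when FP's tail condition is uniform over policies, and in their example of Normal sampling with bounded parameters.

## 4. Proof of Main Theorem

**Road map.** Step 1 records standard facts about retirement values. Step 2 shows that $V\le W$. Step 3 uses this to bound $W$ by the result of using a highest-index arm once. Step 4 concludes that $V=W$.

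### Step 1: Retirement

Give the DM a collection $S$ and the option to retire on a flow payoff $m\ge0$. Her value is
$$
V(S,m)=\sup_{\pi,\ \tau\ge0}\ \mathbb E\Big[(1-\delta)\sum_{s<\tau}\delta^s r_s+\delta^\tau m\Big]. \tag{2}
$$
If $S$ is a state, then $V(S,0)=V(S)$. Stopping can be imitated by opting out forever, so by Assumption A the suprema in (1) and (2) are unchanged when $\tau$ is required to be bounded. Steps 1–3 use only bounded $\tau$.

For $\omega\in S$, write
$$
Q_\omega f(S,m)=(1-\delta)r(\omega)+\delta\,\mathbb E f(S-\omega+C_\omega,m).
$$
Let $V_n$ be the value in (2) with $\tau\le n$. Backward induction gives $V_0=m$ and $V_{n+1}=m\vee\max_{\omega\in S}Q_\omega V_n$, where $\vee$ denotes the maximum. These functions are nonnegative and measurable, and they increase to $V$. By monotone convergence,
$$
V(S,m)=m\vee\max_{\omega\in S}Q_\omega V(S,m). \tag{3}
$$

*The value as an expected maximum.* The function $V(S,\cdot)$ is a supremum of affine functions with slopes in $[0,1]$, so it is convex, continuous and nondecreasing. It equals $m$ for large $m$, because (2) gives $m\le V(S,m)\le m\vee(V(S,0)+\delta m)$. Its right derivative $F_S$ is therefore the distribution function of a bounded random variable $Z_S\ge0$, and
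$$
V(S,m)=\mathbb E[m\vee Z_S]. \tag{4}
$$
Indeed, the two sides have the same right derivative and agree for large $m$. Below, the variables $Z$ are always drawn independently, given the collections they refer to.

*The index as a threshold.* For a single arm, $Q_\omega V(\omega,m)$ is the supremum in (2) over $\tau\ge1$. Hence
$$
Q_\omega V(\omega,m)-m=(1-\delta)\sup_{\pi,\ \tau\ge1}\mathbb E\sum_{s<\tau}\delta^s(r_s-m).
$$
The denominators in (1) lie in $[1,1/(1-\delta)]$, so this quantity is positive, zero or negative according as $G(\omega)-m$ is. By (3) and (4), $G(\omega)$ is finite and
$$
V(\omega,m)=Q_\omega V(\omega,m)\ \text{ for }0\le m\le G(\omega),
\qquad Z_\omega\le 0\vee G(\omega). \tag{5}
$$

Finally, define
$$
W(S,m)=\mathbb E\Big[m\vee\max_{\omega\in S}Z_\omega\Big].
$$

### Step 2: An upper bound

**Lemma 1.** $V\le W$.

*Proof.* Split a collection into parts $A$ and $B$, and set $U(A,B,m)=\mathbb E[m\vee Z_A\vee Z_B]$. By (4),
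$$
U(A,B,m)=\mathbb E\,V(A,m\vee Z_B)=\mathbb E\,V(B,m\vee Z_A).
$$
We show by induction that $V_n(A+B,m)\le U(A,B,m)$ for all $A$, $B$ and $m$. This is clear for $n=0$. If it holds for $n$, then for $\omega\in A$,
$$
\begin{aligned}
Q_\omega V_n(A+B,m)
&\le(1-\delta)r(\omega)+\delta\,\mathbb E\,V(A-\omega+C_\omega,\ m\vee Z_B)\\
&=\mathbb E\,Q_\omega V(A,m\vee Z_B)\ \le\ U(A,B,m),
\end{aligned}
$$
where the last inequality is (3). The case $\omega\in B$ is symmetric, and $m\le U$. So the bound holds for $n+1$.

Letting $n\to\infty$ gives $V(A+B,m)\le\mathbb E\,V(A,m\vee Z_B)$. Apply this repeatedly, removing one arm at a time, and use $V(\varnothing,m)=m$. ∎

### Step 3: The bound applied to the successors

**Lemma 2.** *If $\omega$ has the highest index in $S$ and $G(\omega)\ge m$, then $W(S,m)\le Q_\omega W(S,m)$.*

*Proof.* Let $Y=m\vee\max_{\eta\in S-\omega}Z_\eta$. By the second part of (5), $Y\le G(\omega)$. Therefore
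$$
\begin{aligned}
W(S,m)&=\mathbb E\,V(\omega,Y) &&\text{by (4)}\\
&=(1-\delta)r(\omega)+\delta\,\mathbb E\,V(C_\omega,Y) &&\text{by (5)}\\
&\le(1-\delta)r(\omega)+\delta\,\mathbb E\,W(C_\omega,Y) &&\text{by Lemma 1}\\
&=Q_\omega W(S,m) &&\text{by the definition of }W.\qquad∎
\end{aligned}
$$

### Step 4: Closing the gap

**Lemma 3.** $V=W$.

*Proof.* Suppose first that $r\le K$ for some $K\ge0$. Then every $Z_\omega\le K$, so $\Delta=\sup_{S,m}(W-V)$ lies in $[0,K]$. If all indexes in $S$ are below $m$, then $W(S,m)=m\le V(S,m)$. Otherwise, for a highest-index arm $\omega$, Lemma 2 and (3) give
$$
W\le Q_\omega W\le Q_\omega V+\delta\Delta\le V+\delta\Delta
$$
at $(S,m)$. Thus $\Delta\le\delta\Delta$, and $\Delta=0$.

In general, replace $r$ by $\min\{r,K\}$ and define $V^K,F^K,W^K$ as before, with bounded stopping times. Rewards remain integrable and values remain finite, so $V^K=W^K$ by the case just proved. As $K\to\infty$, monotone convergence for each $(\pi,\tau)$ gives $V^K\uparrow V$.

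When convex functions converge pointwise, their right derivatives converge wherever the limit is differentiable. Hence $F^K_\omega\to F_\omega$ almost everywhere. By Fatou's lemma,
$$
W(S,m)=m+\int_m^\infty\Big(1-\prod_{\omega\in S}F_\omega(v)\Big)dv
\ \le\ \liminf_{K\to\infty}W^K(S,m)=V(S,m).
$$
Lemma 1 gives the opposite inequality. ∎

**Proof of Theorem 1.** Every state contains the outside option, so its highest index is at least zero. Lemmas 2 and 3, with (3), show that $V(S,0)=Q_\omega V(S,0)$ for every highest-index arm $\omega$. Iterating along an index policy $\chi$,
$$
V(S_0)=(1-\delta)\,\mathbb E^\chi\sum_{s<t}\delta^s r_s+\delta^t\,\mathbb E^\chi V(S_t).
$$
The first term on the right converges to the payoff of $\chi$. That payoff equals $V(S_0)$ exactly when (T) holds. If $r\le K$, then $0\le V\le K$ and (T) is automatic. ∎

## 5. Conclusions

Search complicates the bandit problem because one arm can give rise to many. The proof deals with this in a single line of Lemma 2, where the successors are valued by an upper bound that holds regardless of how they are best used. Discounting then forces the bound to be exact. Nothing distinguishes search from the other arms, so the argument applies unchanged when several arms can branch.

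## Appendix A. Payoff Formula and Recursive Characterization

Under an index policy, let $\kappa(v)$ be the first date at which all available indexes are at most $v$.

**Corollary 1.** *Suppose Assumption A holds, and (T) holds for every policy and initial state. Then:*

*(a) $V(S_0)=\int_0^\infty\big(1-\mathbb E\,\delta^{\kappa(v)}\big)\,dv$.*

*(b) The supremum in (1) is attained by always choosing a highest-index descendant and stopping at the first date $\tau^*\ge1$ at which all available descendants have index at most $G(\omega)$. The same is true with "strictly below" in place of "at most."*

*Proof.* Fix a collection $S$ and $v\ge0$. Consider a plan $(\pi,\tau)$ that uses only highest-index arms with index at least $v$, and stops only when all indexes are at most $v$. By Lemmas 2 and 3 and (3),
$$
V(S,v)=\mathbb E\Big[(1-\delta)\sum_{s<\tau\wedge t}\delta^sr_s+\delta^{\tau\wedge t}\,V(S_{\tau\wedge t},v)\Big].
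$$
On $\{\tau\le t\}$ we have $V(S_\tau,v)=v$. On $\{\tau>t\}$ we have $0\le V(S_t,v)-v\le V(S_t,0)$. Letting $t\to\infty$ and using (T), the plan attains $V(S,v)$.

(a) Take $S=S_0$ and $\tau=\kappa(v)$. The plan's payoff in (2) is affine in $m$ with slope $\mathbb E\,\delta^{\kappa(v)}$. It lies below $V(S_0,\cdot)$ and touches it at $v$. So this slope equals $F_{S_0}(v)$ for almost every $v$. By (4), $V(S_0)=\mathbb E Z_{S_0}=\int_0^\infty(1-F_{S_0}(v))\,dv$.

(b) If $G(\omega)\ge0$, take $S=\{\omega\}$, $v=G(\omega)$ and $\tau=\tau^*$. The plan earns $V(\omega,v)=v$, which rearranges to equality in (1).

If $G(\omega)<0$, first add $-G(\omega)$ to the reward of every arm other than the outside option. This shifts those arms' indexes by the same constant and changes values by at most that constant, so the hypotheses still hold. ∎

## Appendix B. Validation

**Uniformly vanishing tails.** Suppose Assumption A holds and, from $S_0$,
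$$
\sup_\chi\ \mathbb E^\chi\sum_{s\ge t}\delta^sr_s\ \longrightarrow\ 0 .
$$
Fix a policy $\chi$. Follow it until date $t$, then follow the backward-induction plan for $V_n(S_t,0)$, and opt out when that plan stops. The normalized tail payoff of this policy is $\delta^t\,\mathbb E^\chi V_n(S_t,0)$. Letting $n\to\infty$ bounds $\delta^t\,\mathbb E^\chi V(S_t)$ by $1-\delta$ times the displayed supremum. Thus (T) holds for every policy.

**Normal sampling.** Suppose physical arms are Normal sampling processes with unknown means, and that prior means, prior variances and noise variances are bounded across types. Suppose also that the expected absolute cost and the expected number of new arms per search are bounded.

An arm's posterior mean, indexed by its own pulls, is an $L^2$-bounded martingale. By Doob's inequality, the supremum of its absolute value has bounded expectation. The expected number of arms found by date $t$ is $O(1+t)$. Summing over these arms gives $\mathbb E^\chi|r_t|=O(1+t)$, uniformly in $\chi$. So Assumption A holds and tails vanish uniformly.

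**Tails that vanish only policy by policy.** Let search be free, and let the $k$th search find one arm that pays
$$
a_k=\delta^{-k}\,\frac{k}{k+1}
$$
at every pull. Start with search and the outside option only.

A pull made after $k$ searches and $j$ earlier pulls, counting opt-outs, occurs at date $k+j$ and pays at most $\delta^{-k}$. Its discounted reward is therefore between $0$ and $\delta^j$. On every path, discounted rewards sum to at most $1/(1-\delta)$, and the same holds up to a constant from any other state. By dominated convergence, every policy's tail vanishes. Both Assumption A and FP's displayed condition are satisfied.

After $n$ searches, the highest physical index is $a_n$, with $a_0=0$. Searching once more and then pulling the new arm forever achieves the ratio
$$
\delta a_{n+1}=\delta^{-n}\,\frac{n+1}{n+2}>a_n
$$
in (1). The index policy thus searches forever and earns zero. Searching once and then pulling forever earns $\delta a_1=1/2$. Condition (T) therefore cannot be replaced by the policy-by-policy tail condition.
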